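# Long Steps with Inexact Gradients: Periodic Patterns Gain a Factor of exp(Θ(1/ε))

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much periodic long steps can speed up gradient descent on smooth convex functions when each gradient has an adversarial relative error of at most $\epsilon$. For small $\epsilon$, the largest average stepsize of a convergent pattern of length at most $t$ is $\exp(\Theta(\min\{\log t,1/\epsilon\}))$, up to a constant factor. Our patterns give an $O(1/T^{1+c})$ rate in terms of the level set radius, for a small absolute constant $c>0$, under errors of order $1/\log T$. In contrast, for each fixed $\epsilon>0$, no stepsize rule improves the order of the $1/T$ rate, even if it knows the objective and the errors in advance.

## 1 Introduction

This work studies whether the benefit of long steps survives errors in the gradient. Grimmer [1] showed that cycling through a pattern with occasional long steps can improve the guarantee of gradient descent by a factor equal to the pattern's average stepsize. He conjectured that this average can grow without bound, and he asked how much such patterns help when gradients are inexact. We answer this question for relative errors. The gain is then bounded, but the bound is exponentially large in the reciprocal of the error level, and explicit patterns attain it up to the constant in the exponent.

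Let $f:\mathbb R^n\to\mathbb R$ be convex with $L$-Lipschitz gradient and a minimizer $x_\star$. As in [1], assume that $D=\sup\{\|x-x_\star\| : f(x)\le f(x_0)\}$ is finite. For $0<\epsilon<1$, we consider the iteration
$$x_{k+1}=x_k-\frac{h_k}{L}\big(\nabla f(x_k)+e_k\big),\qquad \|e_k\|\le\epsilon\|\nabla f(x_k)\|, \tag{1.1}$$
where the errors are otherwise arbitrary. This model includes rounding each gradient coordinate to a fixed number of significant bits.

A pattern $h=(h_0,\dots,h_{t-1})\in\mathbb R^t$ is applied by repeating it. We call it *$\epsilon$-convergent* if $(f(x_{st})-f(x_\star))/LD^2\to0$ as $s\to\infty$, uniformly over dimensions, objectives, initial points and errors.

The speed of a pattern is governed by $\mathrm{avg}(h)=\frac1t\sum_i h_i$. When this is positive, a one-dimensional quadratic with curvature $L/(\mathrm{avg}(h)T)$ leaves a gap of order $LD^2/(\mathrm{avg}(h)T)$ for large $T$. Our patterns attain this order after a warm-up. So the quantity of interest is
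$$A(\epsilon,t)=\sup\{\mathrm{avg}(h): h\text{ is $\epsilon$-convergent and has length at most }t\}.$$

**Theorem 1.1.** *There are absolute constants $c,K,\epsilon_0>0$ such that, for all $0<\epsilon\le\epsilon_0$ and $t\ge1$,*
$$K^{-1}\min\{t,e^{1/\epsilon}\}^{c}\ \le\ A(\epsilon,t)\ \le\ \min\{2t,\ e^{64000/\epsilon}\}.$$
*The upper bound holds for every $\epsilon\in(0,1)$ and uses only quadratic objectives.*

Hence a gain polynomial in $t$ is possible exactly when $\epsilon=O(1/\log t)$. The logarithmic gain conjectured in [1] is possible exactly when $\epsilon=O(1/\log\log t)$. Table 1 collects our results. The constants $c$ and $\epsilon_0$ are very small, and we have not tried to optimize them.

| Stepsizes | Error level | Result |
|---|---|---|
| Ours, convex $f$ | $\epsilon\le\epsilon_0$ | gap $O\big(LD^2/(T\min\{T,e^{1/\epsilon}\}^c)\big)$ (Theorem 2.2) |
| Ours, condition number $\kappa$ | $\epsilon\le\epsilon_0$ | $O\big(\kappa\min\{\kappa,e^{1/\epsilon}\}^{-c}\log(1/\xi)\big)$ steps to relative accuracy $\xi$ (Theorem 2.3) |
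| Any $\epsilon$-convergent pattern | $0<\epsilon<1$ | $\mathrm{avg}(h)\le e^{O(1/\epsilon)}$ (Theorem 4.1) |
| Any rule | $0<\epsilon<1$ | worst-case gap at least $LD^2/(e^{O(\epsilon^{-12})}T)$ (Theorem 4.4) |

*Table 1. Guarantees and limits for the iteration (1.1).*

With exact gradients, predetermined stepsizes are now well understood. Polynomial acceleration was proved by Altschuler and Parrilo [2] and by Grimmer, Shu and Wang [3]. The silver rate $T^{-\log_2(1+\sqrt2)}$ of [2] is optimal among deterministic predetermined schedules [4, 5], although adaptive rules can beat it [6].

Much less is known under relative errors. De Klerk, Glineur and Taylor [7] analyzed short steps by performance estimation. Vernimmen and Glineur [8] found numerically that the silver schedule is sensitive to these errors and proposed shortening it. For momentum methods, the guarantees we know of improve on short-step gradient descent by a factor polynomial in $1/\epsilon$. The strongly convex bound of Vasin et al. [9] gains order $1/\epsilon$. The rate $O(L\|x_0-x_\star\|^2(T^{-2}+\epsilon^2T^{-1}))$ reported by Tyurin et al. [10], stated here for $\epsilon\le1/2$, gains order $1/\epsilon^2$. Lower bounds in this oracle model are studied in [11].

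These momentum methods are faster than ours when the error is tiny, but their guarantees need polynomially small errors to give any polynomial speedup. *Our patterns give a polynomial speedup under inverse logarithmic errors, without momentum.*

**Outline.** Section 2 defines flow-tracking patterns and derives their convergence rates. Section 3 constructs such patterns with large averages. Section 4 proves the limits, and Section 5 lists open questions.

### 1.1 Sketch of Proof Technique: Errors Compound Across Scales

The following informal picture explains the threshold. Just before a long step, errors can leave a residue of relative size $\epsilon$ in the gradient at each dyadic scale of curvature. The long step turns each residue into a displacement, which later steps must undo. Those steps make errors too, so each scale adds about $\epsilon^2$ to the effective error of the long step. If the surrounding steps are themselves long, their effective errors replace $\epsilon$. This suggests the recursion $\epsilon_{j+1}\approx\epsilon_j+\epsilon_j^2$, which stays small for order $1/\epsilon$ scales.

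For the construction, we compare the iterates with exact gradient flows, in the spirit of the a posteriori estimates of Nochetto, Savaré and Verdi [12]. Our patterns are recursive, like those of [1, 2, 3]. Their subpatterns shrink superlinearly near each long step, which prevents constants from accumulating through the recursion.

For the matching limit, duality assigns a weight to each step of a convergent pattern, as in the lossless S-procedure [13]. These weights obey inequalities resembling Sawyer's one-sided weight condition [14]. We show that discarding a small fraction of the total stepsize produces weights for a tenfold larger error level, and we iterate this to a contradiction.

## 2 Flow-Tracking Stepsize Patterns

By rescaling, take $L=1$. We use the standard inequality
$$f(y)-f(x)-\langle\nabla f(x),y-x\rangle\ge\tfrac12\|\nabla f(y)-\nabla f(x)\|^2. \tag{2.1}$$
It implies cocoercivity, $\langle\nabla f(x)-\nabla f(y),x-y\rangle\ge\|\nabla f(x)-\nabla f(y)\|^2$, and hence that exact steps of length at most $2$ are nonexpansive.

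Let $\phi_s$ be the flow of $\dot x=-\nabla f(x)$, and put $N_s(x)=\|\nabla f(\phi_sx)\|^2$. It is classical [15] that $\phi_s$ is a nonexpansive semigroup, that $N_s(x)$ is nonincreasing in $s$, and that $f(x)-f(\phi_\tau x)=\int_0^\tau N_s(x)\,ds$.

In Sections 2 and 3, $\theta$ is a sufficiently small absolute constant with $1/\theta$ an integer. The letter $C$ denotes absolute constants that do not depend on $\theta$. Assume $\epsilon\le\epsilon_0:=\theta^6$, and set
$$J=\theta^4/\epsilon,\qquad \gamma=\theta^2\epsilon,\qquad \Lambda=\theta/\sqrt\epsilon .$$
These parameters satisfy
$$J\ge\theta^{-2},\quad \epsilon^2\le\theta^4\gamma,\quad \epsilon^2J=\theta^2\gamma,\quad \epsilon^2J\Lambda^2=\theta^6,\quad \Lambda\sqrt\gamma=\theta^2,\quad \sqrt J=\theta\Lambda. \tag{2.2}$$

Consider a run of (1.1) from $y$ to $y^+$ whose stepsizes are positive and sum to $W$. Define
$$U=\|\nabla f(y)\|^2,\quad U^+=\|\nabla f(y^+)\|^2,\quad \Delta=(1+\gamma)U-U^+,\quad \ell=\sum_kh_k\|\nabla f(x_k)\|.$$
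We say that the run has *defect* $Q\ge0$ if
$$\|y^+-\phi_Wu\|\le\big(\|y-u\|^2+Q\big)^{1/2}+\epsilon\ell\qquad\text{for all }u.$$
Defects add when runs are concatenated, since $((a+b)^2+Q)^{1/2}\le(a^2+Q)^{1/2}+b$ for $a,b\ge0$.

A pattern of positive stepsizes with sum $W$ is *flow-tracking* if every run of it, for every objective and all admissible errors, has $\Delta\ge0$ and satisfies:

- **(T1)** the run has defect $\theta W^2\Delta$;
- **(T2)** $\ell\le2W\sqrt U+\Lambda W\sqrt\Delta$;
- **(T3)** $U^+\le N_{W/2}(y)+\sqrt\theta\,\Delta$.

Theorem 3.1 will provide absolute constants $B\ge1$ and $\beta\in(1/2,1)$ such that, for each $1\le W\le2^J$, there is a flow-tracking pattern $P(W)$ with sum $W$ and at most $BW^\beta$ steps. We first derive its consequences, with $c=(1-\beta)\theta^4\log2$.

### 2.1 Convergence Guarantees for Flow-Tracking Patterns

**Lemma 2.1.** *Every run of a flow-tracking pattern satisfies* $f(y^+)+\frac W2U^+\le f(y)+\frac W8U$.

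*Proof.* Both $\Delta$ and $U^+$ lie in $[0,2U]$. So (T1) and (T2) give $\|y^+-\phi_Wy\|\le C\sqrt\theta\,W\sqrt U$. By convexity, $f(y^+)\le f(\phi_Wy)+C\sqrt\theta\,WU$. By (T3),
$$f(\phi_Wy)\le f(y)-\tfrac W2N_{W/2}(y)\le f(y)-\tfrac W2U^++\sqrt\theta\,WU.$$
Combine these bounds and take $\theta$ small. ∎

**Theorem 2.2.** *Let $\epsilon\le\epsilon_0$ and $1\le\bar W\le2^J$. Apply $P(W_0),P(W_1),\dots$ in turn, where $W_s=\min\{(4/3)^s,\bar W\}$. Whenever iteration $T$ completes a pattern,*
$$f(x_T)-f(x_\star)\le\frac{128\,LD^2}{\sum_{k<T}h_k}.$$
*Consequently, for every $T\ge1$, there are positive stepsizes depending only on $T$ and $\epsilon$ for which*
$$f(x_T)-f(x_\star)=O\!\left(\frac{LD^2}{T\min\{T,e^{1/\epsilon}\}^{c}}\right),$$
*with an absolute implied constant.*

*Proof.* Let $y_s$ be the point at which $P(W_s)$ starts, let $U_s=\|\nabla f(y_s)\|^2$, and put
$$\Psi_s=f(y_s)-f(x_\star)+\tfrac14W_sU_s.$$
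Since $W_{s+1}\le2W_s$, Lemma 2.1 gives
$$\Psi_{s+1}\le\Psi_s-\tfrac18W_sU_s. \tag{2.3}$$
We may assume that every $\Psi_s$ is positive. If $\|y_s-x_\star\|\le R$, then $\Psi_s\le R\sqrt{U_s}+W_sU_s/4$. One of these two terms is at least $\Psi_s/2$, so
$$\frac1{\Psi_{s+1}}\ge\min\Big\{\frac4{3\Psi_s},\ \frac1{\Psi_s}+\frac{W_s}{32R^2}\Big\}. \tag{2.4}$$
By (2.1), $\Psi_0\le\frac32(f(x_0)-f(x_\star))\le\frac34D^2$. Thus the midpoint of $y_s$ and $x_\star$ lies in the initial level set, and we can take $R=2D$.

Put $V_s=3+\sum_{i<s}W_i$. Induction gives $W_s\le V_s/3$, so $V_{s+1}\le\frac43V_s$. A second induction using (2.4) gives $\Psi_s\le128D^2/V_s$, which proves the first claim.

For the second claim, take $\bar W=2^J$ and let $s$ be the number of patterns completed within $T$ steps. Then
$$T\le B\sum_{i\le s}W_i^\beta\le CB\big(V_s^\beta+\bar W^{\beta-1}V_s\big),$$
so $V_s=\Omega(\min\{T^{1/\beta},\bar W^{1-\beta}T\})$. Use stepsize $1$ for the remaining steps. Each of them changes $f$ by at most $\frac12(\|e_k\|^2-\|\nabla f(x_k)\|^2)\le0$. ∎

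*Proof of the lower bound in Theorem 1.1.* Repeat $P(W)$ from the start, with $1\le W\le2^J$. Now $\Psi_0\le(1+W)(f(x_0)-f(x_\star))$, so (2.4) holds with $R=(1+W)D$. Hence $P(W)$ is $\epsilon$-convergent, and its average is at least $W^{1-\beta}/B$.

If $t\ge B$, take $W=\min\{(t/B)^{1/\beta},2^J\}$. Otherwise use the pattern $(1)$. It is $\epsilon$-convergent because each step decreases $f$ by at least $\frac12(1-\epsilon^2)(f(x_k)-f(x_\star))^2/D^2$. ∎

### 2.2 Faster Convergence given Strong Convexity

**Theorem 2.3.** *Let $\epsilon\le\epsilon_0$, let $f$ be $\mu$-strongly convex, and put $\kappa=L/\mu$. For $0<\xi\le1/2$, the schedule of Theorem 2.2 with $\bar W=\min\{\kappa,2^J\}$ reduces the objective gap to $\xi$ times its initial value within*
$$O\big(\kappa\,\min\{\kappa,e^{1/\epsilon}\}^{-c}\log(1/\xi)\big)$$
*steps.*

*Proof.* Strong convexity gives $\Psi_s\le(\kappa/2+W_s/4)U_s\le\kappa U_s$. The warm-up takes $O(\bar W^\beta)$ steps. After it, (2.3) contracts $\Psi_s$ by the factor $1-\bar W/(8\kappa)$ in each pattern, and each pattern has at most $B\bar W^\beta$ steps. ∎

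## 3 Construction of Flow-Tracking Patterns

We define $P(W)$ for every $W>0$. If $W\le1$, it consists of $\theta^{-2}$ equal steps with sum $W$.

If $W>1$, set $H=(1-\theta)W/2$, $p=\lceil\log_2W\rceil$ and $\tau_i=2^{-i}H$. Partition $[0,2H]$ as follows.

1. Cut $[0,H]$ into *stages*. Stage $p$ is $[0,\tau_p]$, and stage $i$ is $[\tau_{i+1},\tau_i]$ for $0\le i<p$.
2. Cut stage $i$ into $\lceil\theta^{-2}2^{i/2}\rceil$ equal *cells*.
3. Reflect this partition about $H$.

Let $w_0,\dots,w_{m-1}$ be the cell lengths from left to right, and define
$$P(W)=\big(\theta W,\ P(w_0),\ P(w_1),\dots,P(w_{m-1})\big).$$
Every cell has length at most $W/2$, so the recursion terminates. The patterns do not depend on $\epsilon$.

**Theorem 3.1.** *There are absolute constants $B\ge1$ and $\beta\in(1/2,1)$ such that $P(W)$ has at most $BW^\beta$ steps for $W\ge1$. If $\epsilon\le\epsilon_0$ and $0<W\le2^J$, then $P(W)$ is flow-tracking.*

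*Proof of the length bound.* The cell lengths sum to $(1-\theta)W$. Stage $i$ and its reflection have total length at most $2^{-i}W$, and their cells satisfy $W/w_l\le C\theta^{-2}2^{3i/2}$. Therefore
$$\sum_lw_l^\beta\le W^\beta\Big(1-\theta+\sum_{i\ge0}2^{-i}\big[(C\theta^{-2}2^{3i/2})^{1-\beta}-1\big]\Big)\le(1-\theta/2)W^\beta$$
once $\beta<1$ is close enough to $1$.

There are at most $C\theta^{-2}\sqrt W$ cells, and each cell of length at most $1$ takes $\theta^{-2}$ steps. By induction, the number of steps is at most $1+C\theta^{-4}\sqrt W+B(1-\theta/2)W^\beta$. This is at most $BW^\beta$ when $B$ is large. ∎

The rest of this section proves the tracking property.

### 3.1 Comparing One Step with the Flow

The first lemma is a standard regularization estimate (compare [16, Theorem 4.3.2]).

**Lemma 3.2.** *For all $x,u$, all $\tau>0$ and all $s\ge0$,*
$$2\int_0^\tau\sigma N_\sigma(x)\,d\sigma\le\tau^2N_0(u)+\|x-u\|^2, \tag{3.1}$$
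$$N_{s+\tau}(x)\le N_s(u)+\|x-u\|^2/\tau^2. \tag{3.2}$$

*Proof.* Let $E(\sigma)=\sigma(f(\phi_\sigma x)-f(u))+\frac12\|\phi_\sigma x-u\|^2$. Convexity at $\phi_\sigma x$ gives $E'(\sigma)\le-\sigma N_\sigma(x)$. Convexity at $u$ and completing the square give $E(\tau)\ge-\frac12\tau^2N_0(u)$. This proves (3.1).

For (3.2), apply (3.1) to $\phi_sx$ and $\phi_su$. Then use monotonicity of $N$ and nonexpansiveness of $\phi_s$. ∎

The next lemma bounds the defect of a step of any length by the slowdown of the flow from its starting point.

**Lemma 3.3.** *A single step of length $h>0$ from $x$ has defect $h^2(N_0(x)-N_{2h}(x))$.*

*Proof.* By the triangle inequality, it suffices to treat an exact step. Write $g=\nabla f(x)$, $u_s=\phi_su$ and $r_s=\nabla f(u_s)$. Define
$$B_1(s)=f(u_s)-f(x)-\langle g,u_s-x\rangle,\qquad B_2(s)=f(x)-f(u_s)-\langle r_s,x-u_s\rangle.$$
Then
$$\frac d{ds}\,\frac12\|x-sg-u_s\|^2=s\langle g,g-r_s\rangle-B_1(s)-B_2(s). \tag{3.3}$$
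Since $B_1\ge0$ and $B_1'=\langle g-r_s,r_s\rangle$, integration by parts gives
$$\int_0^hB_1\,ds\ge\int_0^hs\langle r_s-g,r_s\rangle\,ds.$$
To bound $B_2(s)$ for $0<s\le h$, write $\phi_{2s}x=x-2sv$. Jensen's inequality gives $f(x)-f(\phi_{2s}x)\ge2s\|v\|^2$. Convexity at $\phi_{2s}x$ gives a weaker bound than we need on $v$, so we use the function $E$ from the proof of Lemma 3.2, with reference point $\phi_{2s}x$. It has $E(2s)=0$ and $E(0)=2s^2\|v\|^2$, and hence $\|v\|^2\ge N_{2s}(x)\ge N_{2h}(x)$. Convexity at $u_s$ now gives
$$B_2(s)\ge f(x)-f(\phi_{2s}x)-2s\langle r_s,v\rangle\ge s(\|v\|^2-\|r_s\|^2)\ge s(N_{2h}(x)-\|r_s\|^2).$$
Integrate (3.3) over $[0,h]$ and insert both bounds. All terms involving $r_s$ cancel, leaving $\frac12h^2(N_0(x)-N_{2h}(x))$. ∎

We need one more estimate for a step $x^+=x-hd$ with $h>0$ and $d=g+e$. Put $q=\nabla f(x^+)$ and $\chi=\langle g-q,d\rangle$. Cocoercivity and expanding the square give
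$$\chi\ge\|g-q\|^2/h,\qquad \|g\|^2-\|q\|^2\ge2\chi-2\|g-q\|^2-\|e\|^2. \tag{3.4}$$

**Lemma 3.4.** *If $W\le1$, then $P(W)$ is flow-tracking, and (T3) holds with $\theta$ in place of $\sqrt\theta$.*

*Proof.* Each step has length $h=\theta^2W\le1/2$. So (3.4) gives $0\le\chi\le\|g\|^2-\|q\|^2+\|e\|^2$.

It follows that all squared gradient norms are at most $(1+\epsilon^2)^{1/\theta^2}U\le2U$. Hence $\ell\le W\sqrt{2U}$, which gives (T2). Summing over the steps and using (2.2),
$$0\le\sum\chi\le U-U^++2\theta^{-2}\epsilon^2U\le\Delta-\gamma U/2. \tag{3.5}$$

For one step, let $z_s=x-sd$ and $\rho(s)=\|z_s-u_s\|$, with $u_s$ and $r_s$ as above. For $0\le s\le h$, convexity and monotonicity of $\nabla f$ along the step give
$$\langle g-r_s,z_s-u_s\rangle\ge\langle g,z_s-x\rangle+f(x)-f(z_s)\ge-s\langle g-\nabla f(z_s),d\rangle\ge-s\chi.$$
Thus $\frac12(\rho^2)'\le s\chi+\|e\|\rho$, which implies $\rho(h)\le(\rho(0)^2+h^2\chi)^{1/2}+h\|e\|$. So every initial part of the run has defect $h^2\Delta$. This proves (T1).

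For (T3), consider the last step. Take $u=\phi_{W-h}y$, $r=\nabla f(u)$ and $v=y^+-(u-hr)$. Nonexpansiveness of an exact step gives $\|v\|\le h\sqrt\Delta+\epsilon\ell$. Cocoercivity gives $\|q-r\|^2\le\langle q-r,v-hr\rangle$, so
$$h(\|q\|^2-\|r\|^2)\le2\langle q-r,v\rangle-(2-h)\|q-r\|^2\le\|v\|^2.$$
Since $\|r\|^2\le N_{W/2}(y)$, we conclude from (2.2) and (3.5) that
$$U^+-N_{W/2}(y)\le2\theta^2\Delta+4\theta^2\gamma U\le10\theta^2\Delta\le\theta\Delta.\qquad∎$$

### 3.2 Gradient Norms Across Many Cells

Now let $1<W\le2^J$, and assume inductively that every $P(w_l)$ is flow-tracking. Conditions (T1)–(T3) contain no unspecified constants, so the constants $C$ below do not depend on the depth of the recursion.

Fix a run of $P(W)$. Let $0=s_0<\dots<s_m=2H$ be the cell endpoints, and let $z_0,\dots,z_m$ be the corresponding iterates. Thus $z_0$ follows the long step and $z_m=y^+$. Put
$$G_l=\|\nabla f(z_l)\|^2,\qquad \Delta_l=(1+\gamma)G_l-G_{l+1},\qquad d(a,b)=\|z_b-\phi_{s_b-s_a}z_a\|,$$
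$$\Omega(a,b)=(1+\gamma)\max_{a\le l\le b}G_l-\min_{a\le l\le b}G_l.$$
Note that $0\le\Delta_l\le\Omega(a,b)$ and $\gamma G_l\le\Omega(a,b)$ for $a\le l<b$.

**Lemma 3.5.** *For $a<b$,*
$$G_b\le N_{(s_b-s_a)/4}(z_a)+C\sqrt\theta\,\Omega(a,b). \tag{3.6}$$
*When $b=m$, this holds with $\theta$ in place of $\sqrt\theta$. Moreover, $G_b\le(1+\gamma)G_a$ for all $a<b$.*

*Proof.* Write $\Omega=\Omega(a,b)$, $w=w_{b-1}$ and $\sigma_i=2^iw$. Let $I$ be the largest integer with $\sigma_I\le s_b-s_a$. For $0\le i\le I$, let $l_i$ be the last index with $s_{l_i}\le s_b-\sigma_i$, and set $l_{I+1}=a$. Define
$$M_i=N_{s_b-\sigma_i/2-s_{l_i}}(z_{l_i})\quad(0\le i\le I),\qquad M_{I+1}=N_{s_b-3\sigma_I/4-s_a}(z_a).$$
Applying (3.2) to $z_{l_i}$ and the flow from $z_{l_{i+1}}$ gives
$$M_i\le M_{i+1}+16\,d(l_{i+1},l_i)^2/\sigma_i^2\qquad(0\le i\le I).$$
Also $M_{I+1}\le N_{(s_b-s_a)/4}(z_a)$, and (T3) for the last cell gives $G_b\le M_0+\sqrt\theta\,\Omega$. When $b=m$, the last cell has length at most $1$, so Lemma 3.4 improves this error to $\theta\Omega$.

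It remains to sum the increments. A cell containing a point at distance $\sigma$ from $\{0,2H\}$ has length within an absolute factor of $\theta^2(1+\sigma)^{3/2}W^{-1/2}$. The cells between $l_{i+1}$ and $l_i$ all meet $[s_b-2\sigma_i,s_b]$. So each has length at most $C(w+\sigma_i^{3/2}W^{-1/2})$, and their total length is at most $C\sigma_i$. Applying (T1) and (T2) to these cells,
$$\frac{d(l_{i+1},l_i)^2}{\sigma_i^2}\le C\theta\big(2^{-i}+\sqrt{\sigma_i/W}\big)\Omega+C\epsilon^2(\gamma^{-1}+\Lambda^2)\Omega.$$
There are $I+1\le CJ$ terms. By (2.2), their sum is at most $C\theta\Omega$. This proves both forms of (3.6).

For the last claim, suppose $G_b>G_a$. Choose $b'$ to maximize $G$ on $[a,b]$, and then $a'$ to minimize $G$ on $[a,b']$. For small $\theta$, (3.6) gives
$$G_{b'}-G_{a'}\le\tfrac14\big(\gamma G_{b'}+G_{b'}-G_{a'}\big).$$
Hence $G_b\le G_{b'}\le(1+\gamma)G_{a'}\le(1+\gamma)G_a$. ∎

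### 3.3 Completing the Proof of Theorem 3.1

Let $h=\theta W$, and set
$$\delta=U-N_{W/2}(y),\qquad \Gamma=\delta+(U-U^+)_++\gamma U.$$
We bound all errors in terms of $\Gamma$, and then show that $\Gamma\le3\Delta$.

**Step 1: The long step.** By Lemma 3.3, this step has defect $h^2\delta$. So $\|z_0-\phi_hy\|^2\le2h^2\Gamma$. The function $N_s(z_0)-U$ is nonincreasing, so (3.1) with $u=\phi_hy$ gives
$$\int_0^\infty s\,(N_s(z_0)-U)_+\,ds\le h^2\Gamma. \tag{3.7}$$
Write $g=\nabla f(y)$ and $r_s=\nabla f(\phi_sy)$. By (2.1),
$$\tfrac12\|r_h-g\|^2\le\int_0^h\langle g-r_s,r_s\rangle\,ds\le\tfrac12h\delta.$$
Since $W>1$, it follows that $\|\nabla f(z_0)-g\|^2\le CW^2\Gamma$. Then (3.4) gives
$$G_0-U\le CW^2\Gamma. \tag{3.8}$$

**Step 2: Defects and path lengths of the stages.** Let $b_i$ be the index at which stage $i$ begins, and set
$$Y_i=\Gamma+(G_{b_i}-U)_+,\qquad \Sigma=\sum_{i=0}^p\tau_i^2Y_i.$$
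For $l\ge b_i$, Lemma 3.5 gives $U^+/(1+\gamma)\le G_l\le(1+\gamma)G_{b_i}$. Hence
$$|G_l-U|\le CY_i\quad(l\ge b_i),\qquad \Omega(b_i,m)\le CY_i. \tag{3.9}$$
These bounds cover both stage $i$ and its reflection. By (T1), each of the two has defect
$$Q_i=C\theta^32^{-i/2}\tau_i^2Y_i. \tag{3.10}$$

Suppose one of them has $n_i$ cells of length $w$. Telescoping gives $\sum\Delta_l\le n_i\gamma(U+CY_i)+CY_i$. By Cauchy–Schwarz,
$$\sum w\sqrt{\Delta_l}\le n_iw\sqrt{\gamma(U+CY_i)}+C\theta2^{-i/4}\tau_i\sqrt{Y_i}.$$
Now sum (T2) over all cells. Using (2.2) and $\sum_i\tau_i\sqrt{Y_i}\le C\sqrt{J\Sigma}$, we obtain
$$\begin{aligned}\ell&\le\theta W\sqrt U+(2+\theta^2)\big[(1-\theta)W\sqrt U+C\sqrt{J\Sigma}\big]+C\theta\Lambda\sqrt\Sigma\\&\le2W\sqrt U+C\theta\Lambda\sqrt\Sigma.\end{aligned} \tag{3.11}$$
In particular,
$$J\epsilon^2\ell^2\le C\theta^2(W^2\Gamma+\Sigma). \tag{3.12}$$

**Step 3: Bounding $\Sigma$.** For $i<p$, apply (3.6) across stage $i+1$, whose length is at least $\tau_i/4$. Then compare with the flow from $z_0$ using (3.2). This gives
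$$\tau_i^2(G_{b_i}-U)_+\le\tau_i^2\big(N_{\tau_i/32}(z_0)-U\big)_++C\Big(\sum_{j>i}Q_j+\epsilon^2\ell^2\Big)+C\sqrt\theta\,\tau_{i+1}^2Y_{i+1}.$$
Sum this over $i<p$. By (3.7) and monotonicity, the first terms on the right total at most $CW^2\Gamma$. The defects total $C\sum_jjQ_j\le C\theta^3\Sigma$. The terms $\epsilon^2\ell^2$ are controlled by (3.12), since $p\le J+1$.

For $i=p$, use (3.8) and $\tau_p\le1$. Altogether, $\Sigma\le CW^2\Gamma+C\sqrt\theta\,\Sigma$. For small $\theta$, this yields
$$\Sigma\le CW^2\Gamma. \tag{3.13}$$

**Step 4: Closing the induction.** By (3.10) and (3.13), the run from $y$ to any $z_l$ has defect $C\theta^2W^2\Gamma$.

Let $a$ be the index with $s_a=H$. With (3.12), we get $\|z_a-\phi_{h+H}y\|^2\le C\theta^2W^2\Gamma$. Also $h+H\ge W/2$, and $\Omega(a,m)\le CY_0\le C\Gamma$ by (3.9) and (3.13). The case $b=m$ of Lemma 3.5, followed by (3.2), gives
$$U^+\le N_{H/4}(z_a)+C\theta\Gamma\le N_{W/2}(y)+C\theta\Gamma. \tag{3.14}$$

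This says that $U-U^+\ge\delta-C\theta\Gamma$. Hence each of $\delta+\gamma U$ and $(U-U^+)_+$ is at most $\Delta+C\theta\Gamma$. Adding these bounds gives $\Gamma\le3\Delta$ for small $\theta$. In particular, $\Delta\ge0$.

For small $\theta$, the defect bound now gives (T1). Inequalities (3.11) and (3.13) give (T2), and (3.14) gives (T3). ∎

## 4 Limits on the Gain from Long Steps

**Theorem 4.1.** *For $0<\epsilon<1$, every $\epsilon$-convergent pattern $h\in\mathbb R^t$ satisfies $\frac1t\sum_i|h_i|\le e^{64000/\epsilon}$.*

This gives one half of the upper bound in Theorem 1.1. For the other half, convergence on one-dimensional quadratics forces $|\prod_i(1-\lambda h_i)|\le1$ for $\lambda\in[0,1]$. Markov's inequality for polynomials bounds the derivative at $0$ by $2t^2$, so $\mathrm{avg}(h)\le2t$.

### 4.1 Convergent Patterns Carry Weights

Consider finitely many intervals $I_k\subset[0,W]$ with disjoint interiors. Each has a length $w_k$ and two positive weights $p_k,q_k$. For a subfamily $A$, write $p(A)$ and $q(A)$ for the sums of its weights. Let $L_k(\tau)$ and $R_k(\tau)$ be the members at distance at most $\tau$ from $I_k$ on its left and on its right.

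For $M>0$, put $\delta=e^{-1000M}$. We call the family an *$M$-system* if:

- **(S1)** it covers all but $\delta W$ of $[0,W]$, and every member has $\delta^{-1}\le w_k\le\delta W$ and $p_kq_k\ge w_k^2$;
- **(S2)** $(\sum_kp_k)(\sum_kq_k)\le M^2W^2$;
- **(S3)** $q(A)p(A')\le M^2\tau^2$ whenever $\tau\ge1$ and each member of $A$ lies to the left of, and within distance $\tau$ of, each member of $A'$;
- **(S4)** $q(L_k(\tau))\,p(R_k(\tau))\le M^2\tau^4/w_k^2$ whenever $1\le\tau\le w_k/4$.

**Lemma 4.2.** *If Theorem 4.1 fails for $\epsilon$, then an $M$-system exists with $M=32/\epsilon$.*

*Proof.* Delete any zero steps from the offending pattern. Its average absolute stepsize exceeds $\delta^{-2}$. Represent consecutive steps by adjacent intervals of lengths $w_k=|h_k|$. Group whole periods into equal blocks, of length $W$ so large that every $w_k\le\delta W$. Put $\mu=1/(4W)$.

Consider quadratics minimized at $0$ whose spectrum lies in $[\mu,1]$. They satisfy $D^2\le\|x_0\|^2/\mu$ and $f(x)-f(0)\ge\mu\|x\|^2/2$. So convergence provides a horizon $T$, consisting of whole blocks $\mathcal B_1,\dots,\mathcal B_N$, at which every admissible run has $\|x_T\|^2\le\frac14\|x_0\|^2$.

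Now allow unrestricted errors, and write $g_k=\nabla f(x_k)$. The vectors
$$\Big(\|x_T\|^2-\tfrac14\|x_0\|^2,\ \big(\epsilon^2\|g_k\|^2-\|e_k\|^2\big)_{k<T}\Big)$$
form a convex cone, because runs can be rescaled and combined by direct sums. This cone misses the open positive orthant. Separation gives a nonzero, nonnegative linear functional that is nonpositive on the cone.

Its first coefficient is positive, since an exact run with generic curvature has every $g_k\ne0$. After normalizing, there are $p_k\ge0$ such that every run on $f(x)=\lambda x^2/2$ with $\lambda\in[\mu,1]$ satisfies
$$x_T^2+\epsilon^2\lambda^2\sum_{k<T}p_kx_k^2\le\tfrac14x_0^2+\sum_{k<T}p_ke_k^2. \tag{4.1}$$
Taking $x_0=0$, a single nonzero error and generic $\lambda$ shows that each $p_k>0$. Set $q_k=w_k^2/p_k$.

To test (4.1), take $x_0=0$, and let $e_j=-h_j/p_j$ for $j\in A$ and $e_j=0$ otherwise. The right side equals $q(A)$. For each $l$ after $A$,
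$$x_l=\sum_{j\in A}q_j\prod_{j<i<l}(1-\lambda h_i).$$
Choose $\lambda=1/(2\tau)$ with $1\le\tau\le2W$. Any product over steps of total length at most $\tau$ is then at least $1/2$. In the setting of (S3), we get $x_l\ge q(A)/2$ on $A'$, so
$$q(A)p(A')\le16\tau^2/\epsilon^2. \tag{4.2}$$
In the setting of (S4), take $A=L_k(\tau)$. Since $|1-\lambda h_k|\ge w_k/(4\tau)$, we get $|x_l|\ge q(A)w_k/(16\tau)$ on $R_k(\tau)$. This gives (S4).

Next, (4.2) gives $q(\mathcal B_i)p(\mathcal B_{i+1})\le64W^2/\epsilon^2$. An exact run with $\lambda=\mu$ gives $p(\mathcal B_1)\le16W^2/\epsilon^2$. The test with $A=\mathcal B_N$ and $\lambda=\mu$ gives $x_T\ge q(\mathcal B_N)/2$, so $q(\mathcal B_N)\le4$. Multiplying all these bounds shows that some block has $p(\mathcal B_i)q(\mathcal B_i)\le64W^2/\epsilon^2$.

Keep this block and discard its intervals shorter than $\delta^{-1}$. The block has at most $\delta^2W$ steps, so the discarded length is at most $\delta W$. What remains is an $M$-system. ∎

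### 4.2 Amplifying the Error Level

**Lemma 4.3.** *If an $M$-system exists with $M\ge1/2$, then so does an $(M/10)$-system.*

*Proof.* Set $\eta=e^{-200M}$, $m=\lceil160M\rceil$ and $\zeta=\eta^32^{-m-1}$. Rescale $p$ and $q$ by reciprocal factors so that each has total at most $MW$.

**Step 1: Discarding members.** We discard three kinds of members, each defined in terms of the original system.

First, call a pair $k<l$ *crowded* if its distance is at most $\eta\min\{w_k,w_l\}$. By (S1) and (S3), such a pair satisfies
$$p_kq_l\ge\frac{w_k^2w_l^2}{q_kp_l}\ge\frac{\max\{w_k,w_l\}^2}{M^2\eta^2}.$$
So one of its members $j$ has $r_j:=M\eta(p_j+q_j)\ge\max\{w_k,w_l\}$. Both intervals then lie within $3r_j$ of the midpoint of $I_j$. Discard all members of crowded pairs. Their total length is at most $6\sum_jr_j\le12M^2\eta W$.

Second, discard every member contained in the $5\eta w_l$-neighborhood of another member $I_l$. This removes length at most $10\eta W$.

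Third, let $Z$ be the part of $[-\delta W,W+\delta W]$ not covered by the original system, so $|Z|\le3\delta W$. Discard $I_k$ if its concentric triple contains at least $\zeta w_k$ of $Z$. By the Vitali covering lemma, this removes length at most $27\delta W/\zeta$.

Since $M\ge1/2$, the uncovered fraction of $[0,W]$ is now at most
$$e^{-1000M}+(12M^2+10)e^{-200M}+108e^{-289M}\le e^{-100M}.$$

**Step 2: The survivors are separated.** For a survivor $k$, write $L_k=L_k(\eta^3w_k)$ and $R_k=R_k(\eta^3w_k)$, both taken in the original system. Their members are shorter than $\eta^2w_k$, since $k$ is in no crowded pair. So they lie in the $2\eta^2w_k$-neighborhood of $I_k$.

Two survivors with $w_k\le w_l$ are more than $4\eta^2w_l$ apart. Otherwise, as they are not crowded, $w_k<4\eta w_l$, and the second rule would have discarded $k$. Hence the groups $L_k\cup\{k\}\cup R_k$ are disjoint and do not interleave.

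**Step 3: The neighbors of a survivor carry large weights.** Spread each original weight uniformly over its interval, so that $p$ and $q$ become measures. Fix a survivor $k$. For $0\le i<m$, put $\tau_i=2^{-i}\eta^3w_k$, which lies in $[1,w_k/4]$. Let $S_i$ and $S_i'$ be the sets of points to the left and to the right of $I_k$ at distance between $\tau_i/2$ and $\tau_i$.

By the third rule, the original system covers at least $\tau_i/4$ of each of these sets. Cauchy–Schwarz and (S1) give
$$p(S_i)q(S_i)\ge\tau_i^2/16,\qquad p(S_i')q(S_i')\ge\tau_i^2/16.$$
On the other hand, (S4) gives $q(S_i)p(S_i')\le M^2\tau_i^4/w_k^2$. So $p(S_i)q(S_i')\ge w_k^2/(16M)^2$ at every scale. Summing over the scales,
$$p(L_k)q(R_k)\ge\Big(\sum_{i<m}\sqrt{p(S_i)q(S_i')}\Big)^2\ge100\,w_k^2.$$

**Step 4: The new system.** Give each survivor the weights $p_k'=p(L_k)/10$ and $q_k'=q(R_k)/10$. Steps 1 and 3 give (S1) for $M/10$. Disjointness of the groups gives (S2).

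For (S3), apply the original inequality to $\bigcup_{k\in A}R_k$ and $\bigcup_{l\in A'}L_l$. The first of these precedes the second, and both lie between the first member of $A$ and the last member of $A'$.

For (S4), let $j$ be a survivor within distance $\tau$ of $I_k$. If it is on the left, then $R_j\subset L_k(\tau)$. If it is on the right, then $L_j\subset R_k(\tau)$. So the original inequality applies again. ∎

*Proof of Theorem 4.1.* If the theorem failed, Lemmas 4.2 and 4.3 would give an $M$-system with $1/20\le M<1/2$. Then (S1), (S2) and Cauchy–Schwarz would give
$$(1-e^{-50})W\le\sum_kw_k\le\Big(\sum_kp_k\sum_kq_k\Big)^{1/2}<W/2,$$
a contradiction. ∎

### 4.3 Arbitrary Stepsize Rules

With a worse dependence on $\epsilon$, the gain is bounded for every stepsize rule. The example uses a geometrically spaced spectrum, which is known to make gradient paths long [17].

**Theorem 4.4.** *Let $0<\epsilon<1$, $m=\lceil(8/\epsilon^2)^6\rceil$ and $T\ge1$. There are a convex quadratic $f$ on $\mathbb R^{m+1}$, a point $x_0$ with $L=D=1$, and a fixed map $d$ with $\|d(x)-\nabla f(x)\|\le\epsilon\|\nabla f(x)\|$, such that the following holds. For all real stepsizes, the iterates $x_{k+1}=x_k-h_kd(x_k)$ satisfy*
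$$\min_{k\le T}f(x_k)-f(x_\star)\ge\frac{1}{32\cdot4^m\,T}.$$

*Proof.* Let $\lambda_i=4^{1-i}$ for $1\le i\le m$, let $A=\mathrm{diag}(\lambda_i)$, and put $\mu=1/(2\cdot4^mT)$. For $x=(s,y)\in\mathbb R\times\mathbb R^m$, define
$$f(x)=\tfrac12\big(\mu s^2+\langle y,Ay\rangle\big),\qquad \Phi(x)=|s|+\tfrac\epsilon8\|y\|_{3/2},\qquad x_0=(1,0).$$
We construct $d$ so that
$$\Phi(x-hd(x))\ge\Big(1-\frac1{2T}\Big)\Phi(x)\qquad\text{for all }x\text{ and all }h\in\mathbb R. \tag{4.3}$$
Set $d(0)=0$. For $x\neq0$, write $G=\|Ay\|$ and $Y=\|y\|_{3/2}$.

*Case 1: $\mu|s|\le\epsilon G/2$.* Then $y\ne0$. Consider the subgradient $v=(\operatorname{sgn}s,\frac\epsilon8\nabla\|y\|_{3/2})$ of $\Phi$, where $\operatorname{sgn}0=1$. It has $\|v\|\ge1$.

Put $u_i=\lambda_iY/G$. Since $|y_i|\le\min\{Y,G/\lambda_i\}$ and the $u_i$ are geometric with ratio $1/4$,
$$\langle\nabla\|y\|_{3/2},Ay\rangle=\sum_i\frac{\lambda_i|y_i|^{3/2}}{Y^{1/2}}\le G\sum_i\min\{u_i,u_i^{-1/2}\}\le4G.$$
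Hence $0\le\langle v,\nabla f(x)\rangle\le\epsilon G\le\epsilon\|v\|\,\|\nabla f(x)\|$. So the projection $d(x)$ of $\nabla f(x)$ onto $v^\perp$ is admissible. By convexity, no step along it decreases $\Phi$.

*Case 2: $\mu|s|>\epsilon G/2$.* Let $e=\pm\epsilon\mu|s|m^{-1/2}(1,\dots,1)$, with the sign chosen so that $\|Ay+e\|_{3/2}\ge\|e\|_{3/2}$. Then $d(x)=(\mu s,Ay+e)$ is admissible, and
$$\tfrac\epsilon8\|Ay+e\|_{3/2}\ge\tfrac{\epsilon^2}8m^{1/6}\mu|s|\ge\mu|s|.$$
The triangle inequality gives $\Phi(x-hd(x))\ge|s|-\epsilon Y/8=\Phi(x)-\epsilon Y/4$. Moreover, $Y\le\|y\|_1\le4^mG/3$, so $\epsilon Y/4\le4^m\mu|s|\le\Phi(x)/(2T)$. This proves (4.3).

It follows that $\Phi(x_k)\ge1/2$ for all $k\le T$. Finally, Cauchy–Schwarz gives $\Phi^2\le2f\cdot(\mu^{-1}+\sum_i\lambda_i^{-1})\le4f/\mu$. Hence $f(x_k)\ge\mu/16$. ∎

## 5 Future Directions

Under relative error $\epsilon$, periodic long steps can gain a factor of $\exp(\Theta(1/\epsilon))$ and no more. Our arguments leave three questions open.

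**Nonperiodic and Adaptive Rules.** Our sharp limit applies to convergent periodic patterns. For arbitrary rules, the best gain lies between $\exp(\Omega(1/\epsilon))$ and $\exp(O(\epsilon^{-12}))$. We do not know whether adaptivity changes the power of $\epsilon$.

**The Best Robust Exponent.** Under errors of order $1/\log T$, our rate has an exponent only slightly above one. We do not know how close to the silver exponent such schedules can come. Computer-assisted searches over graded patterns might also yield useful constants.

**Weaker Initial Conditions.** Theorem 2.2 uses the level set radius $D$, because errors can move the iterates along nearly flat directions. A sharp theory in terms of $\|x_0-x_\star\|$ would have to account for this drift.
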